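# Spatial extreme values in reverse: when four argmins determine rate and latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Responses arrive from the points of a bounded connected domain as a Poisson process. The point $x$ responds at rate $\lambda(x)$, after a latency $g(x)$ and an additive noise. The functions $\lambda$ and $g$ are $C^1$ and unknown, and $g$ is constant on no ball. The law of the noise is continuous and unknown, it may change at random between requests, and requests may time out. Only the locations of the first few responses are observed.

We prove that the law of the first four locations determines $\lambda$ and $g$, up to normalization, whenever the law of the entire ranking does. We also list the noises for which neither does: the Fisher–Tippett–Gnedenko laws, their exponential deformations, and a degenerate Gumbel case. An example with a random noise law and a time-out shows that three responses do not suffice. The proof gives an explicit variational principle that does not involve the noise. Outside the listed exceptions, it yields estimators that are consistent on compact classes and root-$N$ asymptotically normal in regular parametric families.

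## 1 Introduction

Extreme value theory predicts how small the least of many random variables will be. When the variables are attached to points of space, it also predicts where the least ones occur. This paper goes in the opposite direction and asks what the locations of extremes reveal about the medium that produced them.

Our guide is an example of García Trillos, Murray and Sanz-Alonso [7]. A request is broadcast to many servers spread over a domain $D$. A server at $x$ answers after a latency $g(x)$ plus a random processing time, whose rate is $\lambda(x)$. With many servers the response times are described by a random function $W_\lambda+g$, and [7] studies the law of its first $k$ argmins. The authors then ask whether $\lambda$ and $g$ can be inferred from repeated requests. In their version of the question the noise law is known and the response times are recorded.

We assume neither. The observer has no clock and no model of the noise, and sees only who answered first, second, and so on. The difficulty is that a region may win often because its latency is low or because its rate is high. Under Gumbel noise these explanations cannot be separated, since the ranking depends only on a product $\lambda e^{-\theta g}$.

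Our first contribution is to determine exactly when they can be separated, and to show that four responses per request then suffice. The second is to show that four is optimal in our class of models, and that the noise itself cannot in general be recovered from any fixed number of responses. The third is a variational principle that finds $\lambda$ and $g$ without estimating the noise.

### 1.1 Main results

Throughout, $D\subset\mathbb R^d$ is bounded, open and connected.

**Definition 1.1.** A *landscape* is a pair $(\lambda,g)\in C^1(\overline D)^2$ such that $\lambda>0$ on $\overline D$, $g$ is constant on no ball, and
$$\int_D\lambda\,dx=1,\qquad \min g=0,\qquad \max g=1.$$
A *profile* is a continuous nondecreasing function $G:(-\infty,\tau)\to[0,\infty)$, not identically zero, with $G(-\infty)=0$. We call $\tau\in(-\infty,\infty]$ its *deadline* and write $\sigma=\inf\{s:G(s)>0\}\ge-\infty$. A *noise* is a random profile, and a *race* is a landscape together with a noise.

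Given $G$, the *responses* form a Poisson process on $D\times(-\infty,\tau)$ whose mean measure $m$ is defined by
$$m\big(dx\times(-\infty,t]\big)=\lambda(x)\,G(t-g(x))\,dx .\tag{1}$$
We let $X^{(j)}$ be the location of the $j$-th response in order of time, with $X^{(j)}=\dagger$ if there are fewer than $j$ responses. The law of $(X^{(1)},\dots,X^{(k)})$ is denoted by $P_k$.

The normalization loses nothing, because constant factors in $\lambda$ and increasing affine changes of $g$ can be absorbed into $G$. For $G(s)=s^+$ and $\tau=\infty$, the $X^{(j)}$ are the successive argmins of the process $W_\lambda+g$ of [7]. In general, (1) is the many-server limit when the processing time at $x$ has cumulative hazard proportional to $\lambda(x)G/n$. A random $G$ makes the processing times dependent, for instance through the difficulty of the request. The deadline may depend on the rest of the profile in any way.

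**Definition 1.2.** A noise is *degenerate* if there are constants $\theta>0$ and $b\in[0,1)$ such that almost surely $G(s)=Ce^{\theta s}$ for all $s<\tau-b$, where $C\ge0$ may be random.

A noise is *of type* $(\gamma,\kappa)\in\mathbb R^2$ if almost surely $G$ is smooth with $G'>0$ on $(\sigma,\tau)$, and $r=G/G'$ satisfies
$$r'=\gamma+\kappa r\quad\text{on }(\sigma,\tau).\tag{2}$$

A noise is *regular* if it is not degenerate and has no type.

Up to shifts, constant factors and deadlines, the profiles of type $(\gamma,0)$ are $(s^+)^{1/\gamma}$ for $\gamma>0$, $(-s)^{1/\gamma}$ for $\gamma<0$, and $e^{\theta s}$ for $\gamma=0$. These are the Weibull, Fréchet and Gumbel classes of the Fisher–Tippett–Gnedenko theorem. Types with $\kappa\ne0$ are exponential deformations of them, such as $(e^s-1)^+$ and $1/(1+e^{-s})$. The Gaussian distribution function and $s^++(s^+)^2$, without deadline, are examples of regular noise.

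Write $e_\kappa(a)=\int_0^ae^{\kappa s}\,ds$. Our first result solves the identification problem.

**Theorem 1.3.** *For a race with landscape $(\lambda,g)$, the following are equivalent.*

*(a) Its noise is regular.*

*(b) Every race with the same $P_4$ has landscape $(\lambda,g)$.*

*(c) Every race with the same $P_k$ for all $k$ has landscape $(\lambda,g)$.*

*If the noise is nondegenerate and of type $(\gamma,\kappa)$, then the landscape $(\tilde\lambda,\tilde g)$ of any race with the same $P_4$ satisfies, for some constants $K_0$ and $K$,*
$$\nabla g=\big(K_0-K\gamma\, e_\kappa(g)\big)\nabla\tilde g,\qquad \nabla\log(\lambda/\tilde\lambda)=Ke^{\kappa g}\,\nabla\tilde g .\tag{3}$$

The noise of the competing race is arbitrary. After normalization, (3) leaves one free parameter. For Weibull and Fréchet noise, and in particular for the model of [7], this parameter disappears if the competitor also has extreme value noise.

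**Corollary 1.4.** *Suppose a race has nondegenerate noise of type $(\gamma,0)$ with $\gamma\neq0$. If a race with noise of type $(\tilde\gamma,0)$ has the same $P_4$, then the landscapes agree and $\tilde\gamma=\gamma$.*

Our second result shows that Theorem 1.3 is sharp in two respects.

**Theorem 1.5.** *Let $(\lambda,g)$ be any landscape.*

*(i) For some regular noise, with a random profile and a finite deadline, there is a second race with the same $P_3$ and with latency $1-\log_2(1+g)$.*

*(ii) For every $k$ there are two distinct nonrandom regular profiles without deadline, both equal to $s^+$ on $(-\infty,3]$, that give the same $P_k$ with landscape $(\lambda,g)$.*

In (i) the order of the latencies is reversed. Three responses may therefore fail even to distinguish the nearest server from the farthest.

The third result makes the identification constructive. Fix vector fields $V_1,V_2,\dots\in C_c^\infty(D;\mathbb R^d)$ whose span is dense in that space for the $C^1$ norm, with $\sum_i\|V_i\|_{C^1}^2<\infty$. For a trial landscape $(\tilde\lambda,\tilde g)$ define
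$$z_{ij}(x,y)=\frac{\operatorname{div}V_i(x)\,V_j(y)\cdot\nabla\tilde g(y)-\operatorname{div}V_j(x)\,V_i(y)\cdot\nabla\tilde g(y)}{\tilde\lambda(x)\tilde\lambda(y)},$$
$$L(x_1,\dots,x_4)=\sum_{i,j}\Big[z_{ij}(x_1,x_2)z_{ij}(x_3,x_4)+z_{ij}(x_1,x_3)z_{ij}(x_2,x_4)+z_{ij}(x_1,x_4)z_{ij}(x_2,x_3)\Big],$$
$$\omega(x)=\frac1{\tilde\lambda(x)}\Big(\tilde g(x)-\frac1{|D|}\int_D\tilde g\Big).$$
Functions on $D^k$ are always set to zero when an argument is $\dagger$. The *risk* of the trial landscape is
$$R(\tilde\lambda,\tilde g)=\mathbb E\,L(X^{(1)},\dots,X^{(4)})+\big(\mathbb E\,\omega(X^{(1)})\big)^+ .$$
Given $N$ independent requests, $R_N$ is the same expression with sample means in place of expectations.

**Theorem 1.6.** *For every race, $R\ge0$ and $R(\lambda,g)=0$. If the noise is regular, then $R$ vanishes at no other landscape, and the following hold.*

*(i) Let $\mathcal K$ be a set of landscapes that is compact in $C^1(\overline D)^2$ and contains $(\lambda,g)$. Then minimizers of $R_N$ over $\mathcal K$ converge almost surely to $(\lambda,g)$.*

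*(ii) Suppose also that $\mathcal K$ is parametrized continuously and injectively by a compact subset of a Euclidean space. Suppose that the true parameter $\vartheta_0$ is interior, and that the parametrization is $C^2$ near $\vartheta_0$ with injective derivative. Then, for measurable minimizers $\hat\vartheta_N$, the vector $\sqrt N(\hat\vartheta_N-\vartheta_0)$ converges in law to a centered Gaussian.*

### 1.2 Related work

Poisson models for the location of an optimum were developed in the theory of continuous choice by Resnick and Roy [16] and Dagsvik [4]. The special role of Gumbel noise in rankings is classical; see Yellott [17]. In economic language, $-g$ is a utility, $\lambda$ is the density of unobserved opportunities, and the deadline is an outside option. Dagsvik and Jia [5] study the problem of separating preferences from opportunities under extreme value noise. Theorem 1.3 describes when ranked choices achieve this separation.

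There is a large literature on identification with an unknown noise law, including Heckman and Honoré [8] for competing risks, and Matzkin [13] and Fosgerau and Kristensen [6] for discrete choice. These results use observed covariates that shift a known list of alternatives. Here nothing is varied, the losing alternatives are not seen, and their density is one of the unknowns.

The closest idea we know is due to Allen and Rehbeck [1]. They identify utility indices from the symmetry of derivatives of mean demand with respect to regressors, without identifying the noise; see also [2, 14]. The identity $R(\lambda,g)=0$ is a pathwise form of that symmetry. What is new here, to our knowledge, is that four ranks measure the *mean square* of the failure of symmetry. This turns an averaged identity into one valid for almost every profile at every time, and permits a complete classification.

Several tools are borrowed. The square is computed by the shuffle product of iterated integrals [15]. Forcing structure through a vanishing square is familiar from quasirandomness [3], and four is also the threshold in the theorem of Král' and Pikhurko on permutations [10]. Removing an unknown function by integration by parts recalls score matching [9]. Finally, equality of two mean measures (1) up to a time change is a functional equation of the kind solved by Lundberg [12], so we claim no novelty for the exceptional families as solutions of that equation.

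### 1.3 Applications and extensions

#### 1.3.1 Finitely many servers

The variational principle does not require the many-server limit. Suppose each request reaches $n$ servers drawn independently from $\lambda$. Given a random profile $G\le1$, let their processing times be independent of the locations and of each other, with distribution function $G$ on $(-\infty,\tau)$. Responses are recorded until time $\tau$.

**Corollary 1.7.** *Theorem 1.6 holds in this model for every $n\ge5$. In particular, under regular noise the first four locations determine the landscape even if $n\ge 5$ is unknown.*

This covers Gaussian random utility with unobserved menus of independently drawn alternatives.

#### 1.3.2 Fixed noise without a deadline

For the smaller class of nonrandom profiles without deadline, Section 4 shows that two responses do not suffice, even under regular noise. We do not know whether the optimal number for that class is three or four.

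### 1.4 Outline

Section 2 develops the tools and constructs the ambiguous races. Section 3 proves the results stated above. Section 4 gives two examples on the unit interval.

## 2 Preliminaries

### 2.1 Argmins and iterated integrals

Let $\Lambda(t)=\int_D\lambda\,G(t-g)\,dx$. This function is finite and continuous on $(-\infty,\tau)$, so the responses can be ordered without ties. Let $T$ be the time of the first response, with $T=\tau$ if there is none. Then
$$\mathbb P(T>t\mid G)=e^{-\Lambda(t)},\qquad t<\tau .$$
For a bounded Borel function $\psi$ on $D^k$ and $t\le T$ or $t<\tau$, set
$$\mathcal S_t(\psi)=\int_{t_1<\dots<t_k<t}\psi(x_1,\dots,x_k)\,m(dx_1,dt_1)\cdots m(dx_k,dt_k).$$
We have $|\mathcal S_T(\psi)|\le\|\psi\|_\infty\Lambda(T-)^k$. Since $\Lambda(T-)$ is stochastically dominated by a standard exponential variable, all the moments below are finite.

**Lemma 2.1.** *(i) $\mathbb E\,\psi(X^{(1)},\dots,X^{(k)})=\mathbb E\,\mathcal S_T(\psi)$.*

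*(ii) For every trial landscape,*
$$\mathbb E\,L(X^{(1)},\dots,X^{(4)})=\frac12\sum_{i,j}\mathbb E\big[\mathcal S_T(z_{ij})^2\big].\tag{4}$$

*(iii) If $\mathcal S_T(\psi)=0$ almost surely, then almost surely $\mathcal S_t(\psi)=0$ for all $t<\tau$.*

*Proof.* By the multivariate Mecke formula [11], the conditional expectation of $\psi(X^{(1)},\dots,X^{(k)})$ given $G$ is
$$\int_{t_1<\dots<t_k<\tau}\psi\;e^{-\Lambda(t_k)}\,dm^{\otimes k}.$$
The exponential equals $\mathbb P(T>t_k\mid G)$, which proves (i).

To expand $\mathcal S_T(z_{ij})^2$, sum over the six ways of interleaving two ordered pairs of times. Each of the three products in the definition of $L$ occurs twice. Thus (ii) follows from (i).

For (iii), note that $d\Lambda$ is absolutely continuous with respect to the conditional law of $T$. Hence, for almost every $G$, the continuous function $t\mapsto\mathcal S_t(\psi)$ vanishes on the support of $d\Lambda$. It is constant on every interval where $\Lambda$ is constant, and it tends to zero at $-\infty$. It therefore vanishes identically. ∎

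### 2.2 Restriction to arcs

Fix a profile. For $t<\tau$, let $\nu_t$ be the nonatomic measure on $(0,1)$ given by
$$\nu_t([a_0,a_1])=G(t-a_0)-G(t-a_1).$$
An *arc* is a $C^1$ curve $x:I\to D$, defined on an open interval $I\subset(0,1)$, with $g(x(a))=a$. Suppose that $\nabla g(x_0)\cdot\xi=1$. Reparametrizing a short segment then gives an arc through $x_0$ with velocity $\xi$.

A *piece* $J$ is the restriction of an arc to a compact interval, which we also denote by $J$. Functions on $D$ are evaluated along the arc, and a prime denotes the derivative in $a$.

For $w\in C^1(\overline D)$, a continuous vector field $\beta$ on $\overline D$, and $U,V\in C_c^\infty(D;\mathbb R^d)$, put
$$A^V_t[w]=\int_D w\,G(t-g)\operatorname{div}V\,dx,\qquad B^V_t[\beta]=\int_D G(t-g)\,\beta\cdot V\,dx,$$
$$Z_t^{U,V}[w,\beta]=\int_{-\infty}^t\big(A^U[w]\,dB^V[\beta]-A^V[w]\,dB^U[\beta]\big).$$
With this notation,
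$$\mathcal S_t(z_{ij})=Z_t^{V_i,V_j}[w,w\nabla\tilde g],\qquad w=\lambda/\tilde\lambda.\tag{5}$$
For a piece $J$, put
$$A_t^J[w]=\int_Jw\,d\nu_t-\int_Jw'\,G(t-a)\,da,\qquad \dot B_t^J[\beta]=\int_J\beta\cdot x'\,d\nu_t .$$

**Lemma 2.2.** *Let $(w_n,\beta_n)$ be finitely many pairs as above. Suppose that $\sum_nZ_t^{V_i,V_j}[w_n,\beta_n]=0$ for all $i,j$ and all $t<\tau$. Then for all pieces $J,J'$, possibly of different arcs, and all $t<\tau$,*
$$\sum_n\Big(A_t^J[w_n]\,\dot B_t^{J'}[\beta_n]-A_t^{J'}[w_n]\,\dot B_t^J[\beta_n]\Big)=0 .$$

*Proof.* By bilinearity and density, the hypothesis holds for all $U,V\in C_c^\infty(D;\mathbb R^d)$. Given a piece $J=[a_0,a_1]$ and a mollifier $\eta_\varepsilon$, let
$$V_\varepsilon(y)=\int_J\eta_\varepsilon(y-x(a))\,x'(a)\,da .$$
Then $\operatorname{div}V_\varepsilon=\eta_\varepsilon(\cdot-x(a_0))-\eta_\varepsilon(\cdot-x(a_1))$. Locally uniformly in $t<\tau$, we obtain
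$$A_t^{V_\varepsilon}[w]\to w(x(a_0))G(t-a_0)-w(x(a_1))G(t-a_1)=A_t^J[w],$$
$$B_t^{V_\varepsilon}[\beta]\to B^J_t[\beta]:=\int_JG(t-a)\,\beta\cdot x'\,da .$$
The functions $B^{V_\varepsilon}[\beta]$ have uniformly bounded variation on compact time intervals, because $G$ is monotone and $\|V_\varepsilon\|_{L^1}$ is bounded. The Stieltjes integrals over such intervals therefore converge.

By Fubini's theorem, $dB_t^J=\dot B_t^J\,dt$. Both $A^J$ and $\dot B^J$ are continuous in $t$, since $dG$ has no atoms. The expression in the statement is thus continuous and has zero integral over every compact interval. ∎

### 2.3 A rigidity lemma

The following lemma produces the list of exceptions. It assumes no differentiability of $G$.

**Lemma 2.3.** *Consider a nonrandom family of triples $(I,u,v)$, where $I\subset(0,1)$ is an open interval and $u,v$ are continuous on $I$. Assume that the union $O$ of the intervals is dense in $(0,1)$. Let the noise be nondegenerate. Suppose that almost surely, for every $t<\tau$ with $\nu_t(O)>0$, there is a number $p(t)$ such that*
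$$\big(u(a)-p(t)\big)\,\nu_t(da)=v(a)\,G(t-a)\,da\quad\text{on }I,\text{ for every triple.}\tag{6}$$
*Then one of the following holds, with constants common to all triples.*

1. *$v\equiv0$ and $u\equiv K_0$.*
2. *The noise has a type $(\gamma,\kappa)$, and $v(a)=Ke^{\kappa a}$ and $u(a)=K_0-K\gamma\,e_\kappa(a)$, with $K\ne0$.*

*Proof.* Let $\mathcal G$ be a set of profiles of probability one on which the hypothesis holds. The function $p$ may depend on the profile.

**Step 1: the case where every $v$ vanishes.** Fix $b\in(0,1)$. By nondegeneracy, some $G\in\mathcal G$ is not identically zero on $(-\infty,\tau-b)$. Since $dG$ has no atoms, its support contains pairs $s<s+h<\tau-b$ with $h$ arbitrarily small.

Let $a\in O\cap(0,b)$ and $t=s+a$. Then $a\in\operatorname{supp}\nu_t$, and (6) gives $u(a)=p(t)$ for every triple whose interval contains $a$. The functions $u$ therefore fit together into one continuous function on $O\cap(0,b)$. The support point $s+h$ shows in the same way that $u(a-h)=u(a)$ whenever $a-h\in O$.

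Now take $a'<a$ in $O\cap(0,b)$ and let $n=\lfloor(a-a')/h\rfloor$. Since $O$ is open and dense, there is a point $a''$ arbitrarily close to $a$ with
$$a'',\ a''-h,\ \dots,\ a''-nh\in O\cap(0,b).$$
Hence $u(a'')=u(a''-nh)$. Letting $h\to0$ and $a''\to a$ gives $u(a)=u(a')$. As $b$ was arbitrary, the first alternative holds.

From now on some $v$ is not identically zero, and we let
$$b=\inf\{a:\ v(a)\ne0\text{ for some triple}\}\in[0,1).$$

**Step 2: the profiles are smooth on $(\sigma,\tau-b)$.** Fix an interval $I_0=(a_0,a_1)$ on which the function $v$ of some triple has no zero. Fix $G\in\mathcal G$ with $\sigma<\tau-a_0$.

We first show that $G$ is strictly increasing on $(\sigma,\tau-a_0)$. Otherwise, let $s_0\in(\sigma,\tau-a_0)$ be the left endpoint of a maximal interval on which $G$ is a positive constant. Choose $a\in I_0$ with $t=s_0+a<\tau$. Then $a\in\operatorname{supp}\nu_t$, so (6) applies. Just to the left of $a$, its left side vanishes and its right side does not. This is a contradiction.

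It follows that $p(t)$ is defined for all $t\in(\sigma+a_0,\tau)$. By (6), the measure $G(s)\,ds$ has locally a continuous density with respect to $dG$. These local densities agree, because $dG$ has full support in $(\sigma,\tau-a_0)$. They define a continuous function $r\ge0$ on that interval, and for $a\in I_0$ and $\sigma+a<t<\tau$,
$$u(a)-p(t)=v(a)\,r(t-a).\tag{7}$$

Divide (7) by $v(a)$ and integrate against a smooth nonnegative bump in $a$. The right side becomes a smooth function of $t$, and the coefficient of $p(t)$ is nonzero. So $p$ is smooth, and then (7) shows that $r$ is smooth. Differentiating in $t$ gives
$$r'(t-a)=-p'(t)/v(a).$$
The zero set of $r'$ is therefore open as well as closed. Either $r$ is constant or $r'$ has no zero. In the second case $(r''/r')(t-a)=(p''/p')(t)$, so $r''/r'$ is a constant $\kappa$, and $r'=\gamma+\kappa r$ for some $\gamma$.

In both cases $r>0$, since $r$ is nonnegative, not identically zero, and constant or strictly monotone on an open interval. Hence $G$ is smooth and $r=G/G'$.

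Letting $a_0\downarrow b$ extends these conclusions to $(\sigma,\tau-b)$. Moreover, (7) holds for *every* triple whenever $t\in(\sigma+b,\tau)$ and $t-a\in(\sigma,\tau-b)$. At this stage $\gamma$ and $\kappa$ may depend on $G$.

**Step 3: $b=0$.** Suppose $b>0$. Take $G_1,G_2\in\mathcal G$, possibly equal, with $\sigma_i+b<\tau_i$, and take $t_i\in(\sigma_i+b,\tau_i)$. If $a\in O$ is slightly smaller than $b$, then $v(a)=0$ and (7) applies to both profiles. Thus $p_1(t_1)=u(a)=p_2(t_2)$. All these functions $p$ therefore equal a single constant $p_0$.

Next take $s_i\in(\sigma_i,\tau_i-b)$. Choose a triple and a level $a$ with $v(a)\ne0$, so close to $b$ that $s_i+a<\tau_i$ for $i=1,2$. By (7),
$$r_1(s_1)=\frac{u(a)-p_0}{v(a)}=r_2(s_2).$$
So $r$ equals one constant $1/\theta$ for all such profiles. They are of the form $Ce^{\theta s}$ on $(\sigma,\tau-b)$, which forces $\sigma=-\infty$. The remaining profiles vanish on $(-\infty,\tau-b)$. The noise is then degenerate, a contradiction.

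**Step 4: the constants are common to all profiles.** Now (7) holds for every triple whenever $\sigma+a<t<\tau$. Suppose that $r$ is not constant for some $G\in\mathcal G$. Solving (2) from $t-a$ to $t$ gives
$$r(t)=e^{\kappa a}r(t-a)+\gamma\,e_\kappa(a).\tag{8}$$
Hence (7) becomes
$$p(t)=\big[u(a)+\gamma\,e_\kappa(a)\,v(a)e^{-\kappa a}\big]-\big[v(a)e^{-\kappa a}\big]\,r(t).$$
For any two triples and any two levels below $\tau-\sigma$, this holds on a common interval of times, on which $r$ is strictly monotone. The two brackets are therefore constants $K_0$ and $K$. This gives the formulas of the second alternative for $a<\tau-\sigma$, and $K\neq0$ because $b=0$. The numbers $K,\kappa,K_0,\gamma$ can be read off from $u$ and $v$ at arbitrarily low levels. They are thus the same for all profiles with nonconstant $r$.

If $r\equiv1/\theta$ for a profile, then $\sigma=-\infty$, and (7) says that $u-v/\theta$ is one constant for all triples and levels. There are two cases.

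If every profile in $\mathcal G$ has constant $r$, nondegeneracy provides two different values of $\theta$. Then $u$ and $v$ are constant, and the second alternative holds with $\gamma=\kappa=0$.

Otherwise, differentiating $u-v/\theta$ at low levels gives $\gamma+\kappa/\theta=0$. So the profiles with constant $r$ also satisfy (2), and the noise has type $(\gamma,\kappa)$. Since $(\gamma,\kappa)\ne(0,0)$, at most one value of $\theta$ occurs. By nondegeneracy, for every $b'<1$ some profile with nonconstant $r$ has $\tau-\sigma>b'$. The formulas for $u$ and $v$ therefore hold at all levels. ∎

A nondegenerate noise has at most one type, since two different types would force $r$ to be a nonrandom constant.

### 2.4 Deformations of the exceptional races

A change of clock does not affect locations. Suppose that two races can be coupled so that
$$\tilde\lambda(x)\,\tilde G\big(c(t)-\tilde g(x)\big)=\lambda(x)\,G\big(t-g(x)\big),\qquad x\in D,\ t\in(\sigma,\tau),\tag{9}$$
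where $c:(\sigma,\tau)\to(\tilde\sigma,\tilde\tau)$ is an increasing homeomorphism that may depend on $G$. Then they have the same $P_k$ for all $k$. In the constructions below we leave the final normalization of $(\tilde\lambda,\tilde g)$ implicit.

**Proposition 2.4.** *If the noise of a race is not regular, then some race with a different landscape has the same $P_k$ for all $k$. For noise of type $(\gamma,\kappa)$, and any $\varepsilon>0$ with $1+\varepsilon\gamma e_\kappa>0$ on $[0,1]$, one may take the landscape determined by*
$$\nabla g=\big(1+\varepsilon\gamma\,e_\kappa(g)\big)\nabla\tilde g,\qquad \nabla\log(\lambda/\tilde\lambda)=-\varepsilon e^{\kappa g}\,\nabla\tilde g .\tag{10}$$

*Proof.* For degenerate noise, keep $G$ and set
$$\tilde g=g+\big((g-b)^+\big)^2,\qquad \tilde\lambda=\lambda e^{\theta(\tilde g-g)}.$$
Then (9) holds with $c(t)=t$, and $\tilde g$ is not an affine function of $g$.

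For noise of type $(\gamma,\kappa)$, set $u=1+\varepsilon\gamma e_\kappa$, $v(a)=-\varepsilon e^{\kappa a}$ and $p=1+\varepsilon r>0$. By (8), these functions satisfy (7). Define
$$\phi(a)=\int_0^a\frac1u,\qquad \ell(a)=\int_0^a\frac vu,\qquad c'=\frac1p\ \text{ on }(\sigma,\tau).$$
On the region $\{\sigma+a<t<\tau\}$, the vector field $p(t)\partial_t+u(a)\partial_a$ annihilates $c(t)-\phi(a)$. By (7), it also annihilates $e^{\ell(a)}G(t-a)$.

Follow an integral curve towards decreasing $a$. The time $t$ decreases, and $G(t-a)$ stays bounded away from zero. The curve therefore reaches $a=0$ inside the region. Let $\tilde G=G\circ c^{-1}$, extended by zero to the left, with deadline $c(\tau-)$. We have shown that
$$e^{\ell(a)}G(t-a)=\tilde G\big(c(t)-\phi(a)\big)$$
when $a<t-\sigma$. The identity persists for $t-\sigma\le a\le1$, because the right side is nonincreasing in $a$ and tends to zero as $a\uparrow t-\sigma$.

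Thus (9) and (10) hold with $\tilde g=\phi(g)$ and $\tilde\lambda=\lambda e^{-\ell(g)}$. The landscape is new because $\ell$ is not constant. ∎

## 3 Proof of the main results

### 3.1 The zeros of the risk

**Proposition 3.1.** *For every race, $R\ge0$. At the true landscape, $\mathcal S_t(z_{ij})$ vanishes identically and $\mathbb E\,\omega(X^{(1)})<0$, so that $R(\lambda,g)=0$.*

*If the noise is nondegenerate and $R(\tilde\lambda,\tilde g)=0$, then either $(\tilde\lambda,\tilde g)=(\lambda,g)$, or the noise has a type $(\gamma,\kappa)$ and (3) holds with $K\ne0$.*

*Proof.* Nonnegativity follows from (4).

**Step 1: the true landscape.** For $t_0<t<\tau$, the function $H(x)=\int_{t_0}^tG(s-g(x))\,ds$ is $C^1$, with
$$\nabla H=-\big(G(t-g)-G(t_0-g)\big)\nabla g .$$
Integrating $H\operatorname{div}V$ by parts gives
$$\int_{t_0}^tA_s^V[1]\,ds=B_t^V[\nabla g]-B_{t_0}^V[\nabla g].$$
So $dB^V[\nabla g]=A^V[1]\,dt$, and hence $Z^{U,V}[1,\nabla g]\equiv0$. By (5), $\mathcal S_t(z_{ij})\equiv0$.

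For the second term of the risk, we have
$$\mathcal S_t(\omega)=\frac1{2|D|}\iint\big(g(x)-g(y)\big)\big(G(t-g(x))-G(t-g(y))\big)\,dx\,dy\le0 .$$
Suppose that $\mathbb E\,\omega(X^{(1)})=0$. Lemma 2.1 then shows that almost surely $G(t-g(\cdot))$ is constant on $D$ for every $t<\tau$. This gives $G(t)=G(t-1)$ for all $t<\tau$, so $G\equiv0$, which is excluded. Hence $\mathbb E\,\omega(X^{(1)})<0$. Replacing $g$ by $1-g$ changes the sign of $\omega$, so also $R(\lambda,1-g)>0$.

**Step 2: other zeros.** Let $R(\tilde\lambda,\tilde g)=0$ and $w=\lambda/\tilde\lambda$. By (4), (5) and Lemma 2.1(iii), the hypothesis of Lemma 2.2 holds almost surely for the single pair $(w,w\nabla\tilde g)$. Thus, for all pieces and all $t<\tau$,
$$A_t^J\,\dot B_t^{J'}=A_t^{J'}\dot B_t^J,\qquad\text{where }\ \dot B_t^J=\int_Jw\,\tilde g'\,d\nu_t .$$

The set $D'=\{x\in D:\nabla g\ne0,\ \nabla\tilde g\ne0\}$ is open and dense. Consider all arcs along which $\tilde g'$ has no zero. Their intervals cover $O=g(D')$, which is dense in $(0,1)$.

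If $\nu_t(O)>0$, then $\dot B_t^{J'}\neq0$ for some piece $J'$ of such an arc. Set $p(t)=A_t^{J'}/\dot B_t^{J'}$. Then $A_t^J=p(t)\dot B_t^J$ for every piece $J$. This is (6), with
$$u=\frac1{\tilde g'},\qquad v=\frac{(\log w)'}{\tilde g'} .$$

Apply Lemma 2.3, writing $K=0$ in its first alternative. It shows that both equations in (3) hold after taking the scalar product with the velocity of any of our arcs. At each point of $D'$ these velocities span $\mathbb R^d$. So (3) holds on $D'$, and by continuity on $D$.

If $K=0$, connectedness and the normalization give $\tilde\lambda=\lambda$ and $\tilde g\in\{g,1-g\}$. Step 1 excludes $1-g$. ∎

### 3.2 Proof of Theorem 1.3 and Corollary 1.4

*Proof of Theorem 1.3.* The risk depends on the race only through $P_4$. If a race with landscape $(\tilde\lambda,\tilde g)$ has the same $P_4$, then Proposition 3.1 applied to that race gives $R(\tilde\lambda,\tilde g)=0$. Applied to the original race, the same proposition proves that (a) implies (b). It also proves (3), which holds with $K_0=1$ and $K=0$ when the landscapes agree. Clearly (b) implies (c), and Proposition 2.4 shows that (c) implies (a). ∎

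*Proof of Corollary 1.4.* Let $(\hat\lambda,\hat g)$ be the deformation (10) of the second landscape $(\tilde\lambda,\tilde g)$. With $q=1+\varepsilon\tilde\gamma\tilde g$, it satisfies
$$\nabla\tilde g=q\,\nabla\hat g,\qquad \nabla\log(\tilde\lambda/\hat\lambda)=-\varepsilon\nabla\hat g .$$
Both landscapes have zero risk. They therefore satisfy (3) with $\kappa=0$ and constants $(K_0,K)$ and $(\hat K_0,\hat K)$ respectively. Since $\nabla\hat g\neq0$ on a dense set, comparing these relations gives
$$(K_0-K\gamma g)\,q=\hat K_0-\hat K\gamma g,\qquad Kq-\varepsilon=\hat K .$$
Take the gradient of the first equation and use $\nabla g=(K_0-K\gamma g)\nabla\tilde g$. The result is
$$-K\gamma q+\varepsilon\tilde\gamma=-\hat K\gamma=-K\gamma q+\varepsilon\gamma .$$
Hence $\tilde\gamma=\gamma\ne0$. Then $q$ is not constant, so $Kq-\varepsilon=\hat K$ forces $K=0$. As at the end of the proof of Proposition 3.1, the landscapes agree. ∎

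### 3.3 Proof of Theorem 1.5

*Proof of (i).* For $s<0$ and $y\in[-\frac14,\frac54]$, let
$$G_y(s)=\frac{1-y}{1-s}+\frac y{2-s},\qquad G_*(s)=\frac2{1-s}.$$
Since $1<(2-s)^2/(1-s)^2<4$, we have $0<G_y'<G_*'$. Let $\Lambda_y$ and $\Lambda_*$ be the corresponding functions $\Lambda$. Given $y$, choose a deadline $\tau\le0$ with
$$\mathbb P(\tau>t\mid y)=\exp\big(\Lambda_y(t)-\Lambda_*(t)\big),\qquad t<0 .$$
This is possible because the right side is decreasing and tends to $1$ at $-\infty$. Any law for $y$ now defines a noise.

For this noise, $\mathbb P(T>t\mid y)=e^{-\Lambda_*(t)}$ for $t<0$, and $T\le0$. So $T$ is independent of $y$, and its law is the same for every law of $y$. The measure $m$ is affine in $y$ up to the deadline. By Lemma 2.1(i) with $k=1,2,3$, the law $P_3$ therefore depends only on the first three moments of $y$. This includes the events involving $\dagger$, whose probabilities are obtained by subtraction.

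The following two laws both have mean $\frac12$, variance $\frac14$ and third central moment zero:
$$\tfrac29\delta_{-1/4}+\tfrac59\delta_{1/2}+\tfrac29\delta_{5/4},\qquad\qquad \tfrac12\delta_0+\tfrac12\delta_1 .$$

The first noise is regular. Indeed, rational solutions of (2) are affine, whereas $1/r=G_{1/2}'/G_{1/2}$ is a rational function with three poles. Also, $G_{1/2}$ is positive and is not exponential on any half-line.

For the second noise $y\in\{0,1\}$, and
$$\lambda\,G_y(t-g)=\frac{\lambda}{1+g}\cdot\frac1{1+(y-t)/(1+g)} .$$
This is (9), with
$$\tilde\lambda=\frac\lambda{1+g},\quad \tilde g=1-\log_2(1+g),\quad c(t)=1-\log_2(y-t),\quad \tilde G(s)=\frac1{1+2^{-s}},$$
and with deadline $c(\tau-)$. The resulting race has the same $P_3$ as the first one. ∎

*Proof of (ii).* Fix a nonzero smooth function $\eta$, supported in $(0,1)$, with $|\eta'|<1$. For $s_j\in(3j,3j+1)$, $j=1,\dots,n$, set
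$$G(s)=s^++\sum_{j=1}^n\eta(s-s_j).$$
These profiles are distinct. They are regular, because a solution of (2) that equals $s$ on $(0,3)$ equals $s$ everywhere.

Divide the positive time axis into intervals of three kinds: the initial interval $[0,1]$, the intervals $[s_j,s_j+2]$, and the remaining gaps. On the intervals of the second kind, the mean measures are translates of one fixed measure. On the gaps the mean measure is $\lambda(x)\,dx\,dt$, so the locations there are independent with density $\lambda$, whatever the length of the gap.

List in order the intervals that contain some of the first $k$ responses. Record only the kind of each interval and how many of these responses it contains. The number of possible records is bounded by a number $n_k$ depending only on $k$. By the independence of a Poisson process on disjoint sets, the conditional law of $(X^{(1)},\dots,X^{(k)})$ given the record does not depend on the $s_j$.

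Thus $P_k$ is determined by the probabilities of the records, which are continuous in $(s_1,\dots,s_n)$. Take $n>n_k$. By invariance of domain, a continuous map from an open subset of $\mathbb R^n$ to $\mathbb R^{n_k}$ is not injective. ∎

### 3.4 Proof of Theorem 1.6 and Corollary 1.7

*Proof of Theorem 1.6.* The assertions about $R$ are contained in Proposition 3.1.

The functions $L$ and $\omega$ depend continuously, in the supremum norm, on the trial landscape. Over $\mathcal K$ they therefore form totally bounded families, and the strong law gives $\sup_{\mathcal K}|R_N-R|\to0$ almost surely. Since $R$ is continuous and has a unique minimizer, (i) follows.

For (ii), the map $\vartheta\mapsto L_\vartheta$ is $C^2$ in the supremum norm near $\vartheta_0$. At $\vartheta_0$ we have $\mathbb E\,\omega(X^{(1)})<0$. So the second term of $R$, and almost surely that of $R_N$ for large $N$, vanishes on a fixed neighborhood of $\vartheta_0$.

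Let $\mathcal H$ be the Hessian of $R$ at $\vartheta_0$. Since $\mathcal S_T(z_{ij})=0$ at $\vartheta_0$, equation (4) gives, for any direction $\zeta$,
$$\zeta^\top\mathcal H\zeta=\sum_{i,j}\mathbb E\big[\mathcal S_T(\partial_\zeta z_{ij})^2\big].$$
We claim that $\mathcal H$ is positive definite. Suppose that the sum is zero, and put $w_1=-\partial_\zeta\lambda/\lambda$ and $g_1=\partial_\zeta g$. Differentiating (5) and using Lemma 2.1(iii), we find that almost surely
$$Z^{V_i,V_j}[w_1,\nabla g]+Z^{V_i,V_j}[1,\,w_1\nabla g+\nabla g_1]\equiv0\quad\text{for all }i,j .$$
Lemma 2.2 turns this into
$$\nu_t(J)\,C_t^{J'}=\nu_t(J')\,C_t^J,\qquad\text{where }\ C_t^J=\int_Jg_1'\,d\nu_t+\int_Jw_1'\,G(t-a)\,da .$$
Hence (6) holds on all arcs, with $u=g_1'$ and $v=-w_1'$. The noise is regular, so Lemma 2.3 shows that $w_1$ is constant and $g_1$ is an affine function of $g$.

Now use the normalization. The constraint $\int\lambda_\vartheta=1$ gives $w_1=0$. The constraint $0\le g_\vartheta\le1$ forces $g_1$ to vanish at the minimizers and at the maximizers of $g$, so $g_1=0$. The derivative of the parametrization is injective, so $\zeta=0$. This proves the claim.

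Finally, $\hat\vartheta_N\to\vartheta_0$ by (i), so $\nabla R_N(\hat\vartheta_N)=0$ for large $N$. The Hessians of $R_N$ converge uniformly near $\vartheta_0$, and $\nabla R(\vartheta_0)=0$. Taylor's formula and the central limit theorem give
$$\sqrt N(\hat\vartheta_N-\vartheta_0)\ \Rightarrow\ \mathcal N\big(0,\mathcal H^{-1}\Sigma\,\mathcal H^{-1}\big),$$
where $\Sigma$ is the covariance of $\nabla_\vartheta L_{\vartheta_0}(X^{(1)},\dots,X^{(4)})$. ∎

**Remark 3.2.** Consistency extends to nondegenerate noise of type $(\gamma,0)$ with $0<|\gamma|\le M$, and so to $W_\lambda+g$. Fix $0<\varepsilon<1/M$. Minimize, over $\mathcal K\times[-M,M]$, the sum of $R_N$ at a trial landscape and at its deformation (10) of type $(\tilde\gamma,0)$. The proof of Corollary 1.4 shows that the limiting sum vanishes only at $(\lambda,g,\gamma)$, so the proof of (i) applies.

*Proof of Corollary 1.7.* With $n$ servers, the factor $e^{-\Lambda(t_k)}$ in the proof of Lemma 2.1 is replaced by
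$$\frac{n!}{(n-k)!}\big(1-\Lambda(t_k)\big)^{n-k}.$$
For $k\le4<n$, define a time $T_k\le\tau$ by $\mathbb P(T_k>t\mid G)=(1-\Lambda(t))^{n-k}$ for $t<\tau$. The measure $d\Lambda$ is absolutely continuous with respect to its conditional law. So Lemma 2.1 holds with these times in place of $T$, up to positive constant factors. That lemma is the only place where the proofs of Proposition 3.1 and Theorem 1.6 use the Poisson structure. The functions $L$ and $\omega$ do not involve $n$, which gives the last assertion. ∎

## 4 Examples on $D=(0,1)$

**A twin of the quadratic latency.** The example in [7] has $\lambda\equiv1$, $g(x)=x^2$ and $G(s)=s^+/\delta$. For $\varepsilon>0$, Proposition 2.4 gives, before normalization,
$$\tilde\lambda(x)=1+\varepsilon x^2,\qquad \tilde g(x)=\log(1+\varepsilon x^2),\qquad \tilde G(s)=\frac{(e^s-1)^+}{\varepsilon\delta}.$$
One checks (9) directly with $c(t)=\log(1+\varepsilon t)$. No amount of ranking data separates these races. By Corollary 1.4, among races with extreme value noise, four responses single out the landscape $(1,x^2)$.

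**Two responses do not suffice, even for a fixed profile without deadline.** For $|y|<1$, let $\mu_y(x)=1+y(2x-1)$. Given $y_0<y_1$ and $\theta,C>0$, consider, before normalization,
$$g=\log\frac{\mu_{y_1}}{\mu_{y_0}},\qquad \lambda=\mu_{y_1}e^{\theta g},\qquad G(s)=e^{\theta s}+Ce^{(\theta+1)s}.$$
The noise is regular, because $r$ is bounded and nonconstant on $\mathbb R$. We have
$$\lambda\,G(t-g)=e^{\theta t}\mu_{y_1}+Ce^{(\theta+1)t}\mu_{y_0}.$$
So the density of $P_2$ is affine in each variable and has mass one. It lies in a three-dimensional affine space and depends continuously on four parameters. By invariance of domain, two distinct parameter vectors give the same $P_2$.

Their normalized landscapes differ. If they agreed, then $g'\propto1/(\mu_{y_0}\mu_{y_1})$ would determine $(y_0,y_1)$, and $\lambda$ would determine $\theta$. Finally, $P_1$ would determine $C$, since it is a mixture of $\mu_{y_0}$ and $\mu_{y_1}$ in which the weight of $\mu_{y_0}$ increases strictly with $C$.
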